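# Near-maximal entropy of randomly ordered survey designs, with Wilks' theorem for machine-learned nuisance functionals

Claude

*Autonomous unpublished manuscript*

**Summary.** Inference under randomized systematic sampling, the random pivotal method and the cube method usually rests on the presumption that these designs have nearly maximal entropy. We prove this presumption. On a randomly ordered frame of $N$ units, the fast cube method with a fixed number of balancing variables has entropy within $O(\log^3N)$ of the maximum, for all inclusion probabilities and all balancing variables. For randomized systematic sampling with comparable inclusion probabilities, the gap is $O(\log^2N)$. We then show that a small entropy gap is enough for design-based semiparametric inference. For any design whose gap is $o(\sqrt n)$, bounded augmented estimating functions tolerate an arbitrary machine-learned first step of rate $n^{-1/4}$. A reweighted generalized empirical likelihood statistic then obeys Wilks' theorem at any sampling fraction. No central limit theorem for the design is assumed, and the order $\sqrt n$ cannot be improved.

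## 1. Introduction

Many finite population parameters solve estimating equations that contain a nuisance functional (Zhao et al., 2020). Zhao and Wu (2023) added a Neyman orthogonal augmentation term to such equations. They obtained a chi-square limit for the generalized empirical likelihood (GEL) ratio under sampling with replacement or with negligible sampling fractions. Their theory assumes asymptotic normality of Horvitz–Thompson estimators and relies on stochastic equicontinuity, and they leave machine-learned first steps as an open problem. Their simulations use randomized systematic sampling, a design whose joint law is hard to analyse.

Survey statisticians usually handle such designs by appealing to *high entropy*. Hájek (1964) developed the theory of rejective sampling, and Berger (1998) extended it to designs whose divergence from rejective sampling tends to zero. The resulting variance formulas are applied to randomized systematic sampling (Brewer and Donadio, 2003). The formula of Deville and Tillé (2005) for the cube method of Deville and Tillé (2004) likewise presumes nearly maximal entropy.

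Support for this presumption has been numerical (Grafström, 2010) or limited to second-order inclusion probabilities (Hartley and Rao, 1962; Knottnerus, 2011; van Berkel and Vondenhoff, 2026). Low-order probabilities do not even determine asymptotic normality (Chen, 2026). For the cube method, Davezies et al. (2024) conjectured asymptotic independence of a fixed number of indicators, and de Azevedo and Gölz (2026) stress that the method does not maximize entropy. Chauvet (2012) computed entropies of pivotal and systematic sampling in a fixed order. We know of no earlier proof of near-maximal entropy for the randomly ordered designs with general unequal probabilities.

Dependence also obstructs the cross-fitting of Chernozhukov et al. (2018). The design-based theory of An et al. (2026) requires conditionally independent folds. Among designs with symmetric support, they show that uniform splitting provides such folds only when the design is exponential given its size. Chiba and Morikawa (2026) allow further designs, but work under a superpopulation law.

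This article addresses both problems through the *entropy deficit* $D$, the amount by which a design's entropy falls short of that of Poisson sampling.

1. For the cube, pivotal and systematic methods in random order, $D$ is polylogarithmic in $N$ (Theorem 3.1). This is the main result. It concerns the joint law of all $N$ indicators.
2. For every design, $D$ controls the effect of a cross-fitted first step (Theorem 3.2).
3. A small deficit yields Wilks' theorem after an adjustment of the weights that does not involve the survey responses (Theorem 3.3).
4. The threshold $\sqrt n$ for $D$ is sharp (Proposition 3.1).

Several tools have antecedents. Bounding entropy by revealing coordinates in a random order recalls Radhakrishnan (1997). Our dyadic martingale decomposition is of the type used by Peligrad and Utev (2005) and Lê (2020). Weighting by conditional selection probabilities goes back to Raj (1956); see Bondesson and Thorburn (2008) for list sequential sampling. Zahm et al. (2022) also use leading eigenvectors to locate departures from a reference measure.

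Section 2 describes the designs and procedures, and Section 3 states the results. Section 4 gives further designs and examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Proposed Methods

### 2.1. Preliminaries

A sample $\mathcal S$ is drawn from $\{1,\dots,N\}$. Let $I=(I_1,\dots,I_N)$ be its indicator vector, $P$ the law of $I$, and $\pi_i=P(I_i=1)\in(0,1)$. Put
$$n=\sum_i\pi_i,\qquad \sigma_i^2=\pi_i(1-\pi_i),\qquad \xi_i=(I_i-\pi_i)/\sigma_i .$$
Let $Q$ be Poisson sampling with the same $\pi_i$. It has the largest Shannon entropy $H$ among designs with these inclusion probabilities. The entropy deficit is
$$D=H(Q)-H(P)=\mathrm{KL}(P\,\|\,Q).$$

Two kinds of design are of special interest. Both process the units in a uniformly random order $J_1,\dots,J_N$.

*Randomized systematic sampling.* Let $U_0$ be uniform on $[0,1)$ and independent of the order. Let $U_t$ be the fractional part of $U_{t-1}+\pi_{J_t}$. Unit $J_t$ is selected when $U_{t-1}+\pi_{J_t}\ge1$.

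*Rounding designs of width $q$.* These produce vectors $\pi(0),\dots,\pi(N+1)$ in $[0,1]^N$ with $\pi(0)=(\pi_i)$ and $\pi(N+1)=I$. Let $\mathcal F_t$ be generated by $(J_s,\pi(s))_{s\le t}$. At time $t$, the units $J_1,\dots,J_t$ are *read*. A read unit is *pending* if $0<\pi_i(t)<1$. We require:

- (i) Given $\mathcal F_t$, the unread units are in uniformly random order.
- (ii) $E\{\pi(t)\mid\mathcal F_{t-1},J_1,\dots,J_N\}=\pi(t-1)$ for $1\le t\le N+1$.
- (iii) For $t\le N$, every unread unit has $\pi_i(t)=\pi_i$, and at most $q$ units are pending.

The fast cube method (Chauvet and Tillé, 2006) with $q$ balancing equations, run on a randomly ordered frame, has width $q$. Whenever $q+1$ units are undecided, it makes a mean-zero move that sends at least one of them to 0 or 1. The moves remaining at the end of the list, including the landing phase, form step $N+1$. The pivotal method (Deville and Tillé, 1998) in random order has width one.

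### 2.2. Readings of a design

A *reading* of an arbitrary design consists of a random permutation $(J_t)$ and a filtration $(\mathcal G_t)_{t=0}^N$ such that $(J_t,I_{J_t})$ is $\mathcal G_t$-measurable. Let $d_t\in\mathbb R^N$ have entry $\xi_{J_t}$ at position $J_t$ and zeros elsewhere, so that $\sum_td_t=\xi$. Define
$$b_t=E(d_t\mid\mathcal G_{t-1}),\qquad B=\sum_{t=1}^Nb_t,\qquad \mathcal E=E\Big(\|B\|^2+\sum_{t=1}^N\|b_t\|^2\Big).$$
We call $\mathcal E$ the *energy* of the reading.

For randomized systematic sampling, take $\mathcal G_t=\sigma(U_0,J_1,\dots,J_t)$. For a rounding design, let $\mathcal G_t$ be generated by $\mathcal F_t$ and the final indicators $I_{J_1},\dots,I_{J_t}$.

In these designs the next decision can be quite predictable, but the unit to which it applies is not. This spreads $b_t$ over many coordinates and keeps the energy small.

### 2.3. Cross-fitted augmented estimating functions

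The population values $Z_1,\dots,Z_N$ are fixed. Let $\psi(Z,\theta,\varphi)\in\mathbb R^r$ be an augmented estimating function with $\theta\in\Theta\subset\mathbb R^p$, where $p$ and $r$ are fixed. Write $\psi_i(\theta)=\psi(Z_i,\theta,\varphi_N)$, where $\varphi_N$ is the population value of the nuisance functional. The target satisfies $\sum_{i=1}^N\psi_i(\theta_N)=0$.

Fix $K\ge2$ and give the units independent uniform labels $k(i)\in\{1,\dots,K\}$, independently of the design. Let $T_k=\{i\in\mathcal S:k(i)\ne k\}$. The estimator $\hat\varphi_k$ may be any function of the set $T_k$, its data, fixed frame information and an independent seed. For $i\in\mathcal S$, put
$$\hat\psi_i(\theta)=(1-\pi_i)\,\psi(Z_i,\theta,\hat\varphi_{k(i)})+\frac{\pi_i}{K}\sum_{k=1}^K\psi(Z_i,\theta,\hat\varphi_k).\tag{2.1}$$
The second term is a finite population correction for cross-fitting. It allows for the fact that the training units are themselves part of the population.

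### 2.4. Generalized empirical likelihood

We use weights $w_i$ and an $N\times N$ projection matrix $\Pi$, chosen in one of two ways.

**(S) Sequential weights.** Let $p_i=P(I_i=1\mid I_1,\dots,I_{i-1})$, with the units in their fixed label order. Set $w_i=1/p_i$ if $|p_i/\pi_i-1|\le1/2$, and $w_i=1/\pi_i$ otherwise. Set $\Pi=0$.

**(R) Regression weights.** Take a reading and frame vectors $x_i$, for example the balancing variables. Let $\Pi_0$ be the orthogonal projection onto the space of vectors $(\sigma_i\gamma^\top x_i/\pi_i)_{i\le N}$. Put
$$A=E\Big(BB^\top+\sum_tb_tb_t^\top\Big)+\Pi_0,\qquad L=(1+\operatorname{tr}A)\log n.$$
Call unit $i$ *heavy* if $A_{ii}>\pi_i/L^2$. Let $A^\circ$ be $A$ with its heavy rows and columns set to zero. Let $\Pi$ project orthogonally onto the eigenvectors of $A^\circ$ whose eigenvalues exceed $1/\log n$. Set
$$w_i=\pi_i^{-1}\{1-\sigma_i(\Pi\xi)_i/\pi_i\}.$$
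This is a regression adjustment on at most $L$ variables derived from the design.

In either case, let $\hat y_i=\sigma_i\hat\psi_i/(N\pi_i)$ and
$$\hat U(\theta)=\frac1N\sum_{i\in\mathcal S}w_i\hat\psi_i(\theta),\qquad v_i(\theta)=\pi_i^{-1/2}\Big(\hat y_i-\sum_{j\in\mathcal S}\Pi_{ij}\hat y_j/\pi_j\Big).$$
Let $\rho$ be concave and twice continuously differentiable near zero, with $\rho'(0)=\rho''(0)=-1$ (Newey and Smith, 2004). The GEL statistic is
$$\ell(\theta)=2\sup_\eta\Big[\sum_{i\in\mathcal S}\{\rho(\eta^\top v_i)-\rho(0)+\eta^\top v_i\}-\eta^\top\hat U\Big].\tag{2.2}$$
When $\sum_{\mathcal S}v_i=\hat U$, this is the usual criterion. The linear terms accommodate the finite population correction, in the spirit of Berger and De La Riva Torres (2016).

## 3. Main Results

Limits are taken along a sequence of populations and designs. Let $h_{ik}=\psi(Z_i,\theta,\hat\varphi_k)-\psi_i(\theta)$. Unless stated otherwise, $\theta=\theta_N$. We use the following conditions.

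- **C1.** $n\to\infty$, and $cn/N\le\pi_i\le\min\{n/(cN),1-c\}$ for a constant $c>0$.
- **C2.** $N^{-1}\sum_i\|\psi_i\|^2=O(1)$. Also $\max_i\|\psi(Z_i,\theta,\varphi)\|\le M_N$ for $\varphi=\varphi_N$ and for every possible output of the learner.
- **C3.** $\max_kN^{-1}\sum_i\|h_{ik}\|^2=O_p(\delta_N^2)$.
- **C4.** $\max_k\|N^{-1}\sum_ih_{ik}\|=o_p(n^{-1/2})$.

Condition C4 concerns census averages only. It is the property that augmentation is meant to deliver; see Section 4.2.

### 3.1. Entropy of randomly ordered designs

**Theorem 3.1.** *Every reading of every design satisfies $D\le\mathcal E/2$. The readings in Section 2.2 satisfy the following bounds.*

*(a) For every rounding design of width $q$, with arbitrary inclusion probabilities,*
$$\mathcal E\le(q+1)(2^q-1)\big(1+\lceil\log_2N\rceil^2\big)(1+\log N).$$

*(b) For randomized systematic sampling under the inequalities in C1,*
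$$\mathcal E\le C\log(eN)\log(eN/n),$$
*where $C$ depends only on $c$.*

**Remark 3.1.** Under C1, $H(Q)$ has order $n\log(eN/n)$, so the deficit is a vanishing fraction of the entropy. Every fixed-size design has
$$D\ge-\log Q(|\mathcal S|=n)\ge\tfrac12\log\sum_i\sigma_i^2-O(1),$$
by the usual bound on point probabilities of Bernoulli sums. A logarithmic loss is therefore unavoidable, and (b) has the exact order when $n\asymp N$.

**Remark 3.2.** The random order is essential. With equal probabilities and integer $N/n$, pivotal sampling in a fixed order has entropy $n\log(N/n)$ (Chauvet, 2012). Its deficit is then at least $n(1-n/N)$.

### 3.2. Invariance to the first step

**Theorem 3.2.** *Under C1–C4, for any design,*
$$\frac{\sqrt n}{N}\sum_{i\in\mathcal S}\frac{\hat\psi_i-\psi_i}{\pi_i}=O_p\Big\{\delta_N\sqrt{1+D}+\frac{M_N(1+D)}{\sqrt n}\Big\}+o_p(1).\tag{3.1}$$

When the right side vanishes, this is the invariance property of Zhao and Wu (2023) for an arbitrary learner. It uses the ordinary survey weights and folds that ignore the design. For bounded estimating functions and $\delta_N=O(n^{-1/4})$, it holds whenever $D=o(\sqrt n)$.

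### 3.3. Hypothesis testing

Let $y_i=\sigma_i\psi_i/(N\pi_i)$, write $y^{\otimes2}=yy^\top$, and put
$$\Omega=n\sum_{i=1}^N\Big(y_i-\sum_{j=1}^N\Pi_{ij}y_j\Big)^{\otimes2}.$$

**Theorem 3.3.** *Suppose that C1–C4 hold and that the eigenvalues of $\Omega$ are bounded away from zero. Assume further that*

- *for weights (S), $\delta_N\sqrt{1+D}+M_N(1+D)/\sqrt n\to0$;*
- *for weights (R), $L^3(\delta_N+M_N/\sqrt n)\to0$.*

*Then $\sqrt n\,\Omega^{-1/2}\hat U(\theta_N)$ is asymptotically standard normal, $n\sum_{\mathcal S}v_i^{\otimes2}-\Omega=o_p(1)$, and*
$$\ell(\theta_N)\xrightarrow{\ \mathcal L\ }\chi^2_r .$$
*For weights (R), every fixed $a\in\mathbb R^r$ also satisfies*
$$a^\top\Omega a\le\frac n{N^2}\min_\gamma\sum_{i=1}^N\frac{1-\pi_i}{\pi_i}(a^\top\psi_i-\gamma^\top x_i)^2+o(1).\tag{3.2}$$

The leading term in (3.2) is Hájek's variance approximation when $x_i=\pi_i$. It is the basic Deville–Tillé approximation when $x_i$ contains the balancing variables. Thus the procedure is at least as precise as those formulas predict.

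**Corollary 3.1.** *Consider the fast cube method with bounded $q$, the pivotal method or systematic sampling, each in random order. Suppose that C1–C4 hold, $\Omega^{-1}=O(1)$, $\dim x_i=O(1)$ and $\log N=O(\log n)$. If*
$$(\delta_N+M_N/\sqrt n)(\log n)^{12}\to0,$$
*then (3.1) is $o_p(1)$, and the conclusions of Theorem 3.3 hold for both choices of weights.*

This follows because Theorem 3.1 gives $D=O(\log^3n)$ and $L=O(\log^4n)$.

Theorem 3.3 requires no smoothness in $\theta$. For affine estimating functions it also gives point estimation, including in over-identified systems.

**Corollary 3.2.** *In addition to the assumptions of Theorem 3.3, suppose that $\psi$ is affine in $\theta$, and that $\Theta$ is compact and contains a ball of fixed radius about $\theta_N$. Suppose that C2 and C3 also hold at $\theta_N$ plus each coordinate vector. Let the smallest singular value of the $r\times p$ matrix $\Gamma=N^{-1}\sum_i\partial\psi_i/\partial\theta^\top$, $r\ge p$, be bounded away from zero.*

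*Then, for any minimizer $\hat\theta$ of $\ell$, the vector $\sqrt n(\Gamma^\top\Omega^{-1}\Gamma)^{1/2}(\hat\theta-\theta_N)$ is asymptotically standard normal, and $\ell(\theta_N)-\ell(\hat\theta)\xrightarrow{\mathcal L}\chi^2_p$.*

### 3.4. Sharpness of the threshold

**Proposition 3.1.** *Let $\pi_i=1/2$, and let $m\le N/2$ be integers such that $m/\sqrt n\to\infty$, however slowly. There are designs with $D\le m\log2$ for which, respectively:*

*(a) C1–C4 hold with $M_N=O(1)$ and $\delta_N=o(n^{-1/4})$, but the left side of (3.1) diverges in probability;*

*(b) any confidence interval for the mean with coverage at least $1-\alpha>3/4$ over all binary populations has, for some such population, length at least $m/N\gg n^{-1/2}$ with probability at least $1/2-2\alpha$.*

## 4. Survey Designs and Illustrative Examples

### 4.1. Further designs and computation

*Rao–Sampford and rejective sampling.* The Rao–Sampford design has $P(s)\propto Q(s)\sum_{i\in s}(1-\pi_i)$ on samples of size $n$. Under C1, therefore, $P/Q\le1/\{cQ(|\mathcal S|=n)\}$. An integer mean of a Bernoulli sum is its mode (Darroch, 1964), so Chebyshev's inequality gives $P/Q=O(\sqrt n)$. Hence $D=O(\log n)$. Rejective sampling maximizes entropy among fixed-size designs with given $\pi_i$ (Hájek, 1981), so it satisfies the same bound.

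*Stratified and cluster sampling.* Deficits add over independently sampled strata. The condition $D=o(\sqrt n)$ thus permits $o(\sqrt n/\log^3N)$ strata, each sampled by any of the preceding designs with bounded $q$. Single-stage cluster sampling is covered by treating clusters as units.

*Computation.* Weights (S) suit designs whose conditional probabilities are available. For the randomly ordered designs, the matrix $A$ in (R) can be approximated by simulating the design, without survey data. Under systematic sampling, $b_t$ has the closed form given in the Appendix. Under a rounding design, $b_t$ is the mean of $d_t$ over reruns from time $t-1$ that reproduce the final indicators of the pending units.

### 4.2. Examples

**Example 1 (Partially linear regression).** Let $Z=(Y,W,X)$, and let $\varphi=(f,g)$ have components in a linear space of functions of $X$, of any dimension. Let $\varphi_N$ consist of the census least squares fits of $Y$ and $W$. Take
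$$\psi=[Y-f(X)-\theta\{W-g(X)\}]\{W-g(X)\}.$$
With $\Delta f$ and $\Delta g$ the first-step errors, the census normal equations give
$$N^{-1}\sum_ih_{ik}=N^{-1}\sum_i(\Delta f-\theta\Delta g)(X_i)\,\Delta g(X_i).$$
For bounded data, fits and $\Theta$, conditions C2–C4 hold for any learner whose population root mean square error is $o_p(n^{-1/4})$.

**Example 2 (Lorenz curves with frame predictions).** The augmented function of Zhao and Wu (2023) for the Lorenz ordinate at $\tau$ can be written as $\tau\varphi-(\varphi-Z)_+-\theta Z$, where $\varphi$ is the quantile. It is affine in $\theta$ and Lipschitz in $\varphi$. One may subtract $\mu(x_i)-N^{-1}\sum_j\mu(x_j)$, where $\mu$ is a learned prediction from frame variables. This term has census mean zero for every $\mu$, so it does not affect C4. In Corollary 3.1, $\mu$ then needs only a polylogarithmic rate of convergence to a deterministic target.

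## 5. Discussion

Randomly ordering the frame reduces the entropy deficit of the cube, pivotal and systematic methods to a power of $\log N$. That fact supports machine-learned first steps, and the same analysis gives chi-square inference for a fixed population.

The results have several limits. We do not know whether the factor $2^q$ in Theorem 3.1(a) can be made polynomial, or whether $\log^3N$ can be reduced to $\log N$. Theorem 3.3 uses adjusted weights and does not assert normality of the unadjusted Horvitz–Thompson estimator. Multi-stage and finely stratified designs are not covered. Finite-sample performance and the cost of simulating $A$ have not been studied.

## Appendix: Technical Details and Proofs

Throughout, $C$ denotes a constant that may change between occurrences. We begin with two lemmas.

**Lemma A.1.** *For every reading, $D\le\sum_tE\langle b_t,\xi\rangle=\mathcal E/2$.*

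*Proof.* Let $P_t$ be the conditional law of $I$ given $\mathcal G_t$. Let $Q_t$ fix the coordinates $J_1,\dots,J_t$ at their realized values and draw the others independently with probabilities $\pi_i$. Put $D_t=E\,\mathrm{KL}(P_t\|Q_t)$. Then $D_N=0$, and $D\le D_0$ by convexity.

For $s\in\{0,1\}^N$, write $\xi_i(s)=(s_i-\pi_i)/\sigma_i$. The quantity $1+\xi_i(I)\xi_i(s)$ equals $1/\pi_i$ if $s_i=I_i=1$, equals $1/(1-\pi_i)$ if $s_i=I_i=0$, and vanishes otherwise. Consequently
$$Q_t(s)=Q_{t-1}(s)\{1+\langle d_t,\xi(s)\rangle\},$$
and so
$$\bar Q_t(s):=E\{Q_t(s)\mid\mathcal G_{t-1}\}=Q_{t-1}(s)\{1+\langle b_t,\xi(s)\rangle\}.$$
Also $P_{t-1}=E(P_t\mid\mathcal G_{t-1})$. Joint convexity of relative entropy gives $E\,\mathrm{KL}(P_{t-1}\|\bar Q_t)\le D_t$. Therefore
$$D_{t-1}=E\,\mathrm{KL}(P_{t-1}\|\bar Q_t)+E\log(1+\langle b_t,\xi\rangle)\le D_t+E\langle b_t,\xi\rangle .$$
Summing over $t$ proves the inequality.

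The vector $b_t$ is $\mathcal G_{t-1}$-measurable and vanishes at $J_1,\dots,J_{t-1}$. Hence
$$E\langle b_t,\xi\rangle=\sum_{u\ge t}E\langle b_t,d_u\rangle=\sum_{u\ge t}E\langle b_t,b_u\rangle.$$
The sum of these terms over $t$ is $\mathcal E/2$. $\square$

**Lemma A.2.** *Extend $P$ and $Q$ by the same independent labels and seeds. Suppose that under $Q$, given a $\sigma$-field $\mathcal A$, the statistic $Y$ is a sum of independent centred terms bounded by a constant $b$. Suppose their variances sum to at most an $\mathcal A$-measurable statistic $V$. Then under $P$, for any $\kappa\ge1+D$,*
$$|Y|\le O_p(1)\,(\sqrt{\kappa V}+\kappa b).$$

*Proof.* By Bernstein's inequality, the event $F=\{|Y|>\sqrt{2Vx}+bx\}$ has $Q(F)\le2e^{-x}$. Applying the data processing inequality to its indicator gives $P(F)\log\{1/Q(F)\}\le D+\log2$. Take $x$ to be a large multiple of $\kappa$. $\square$

We also use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Theorem 3.2 and Corollary 3.1). Suppose that an array of martingale differences is bounded by deterministic constants tending to zero. If either the sum of their squares or the sum of their conditional variances converges in probability to a constant $s^2$, then their sum converges in law to $N(0,s^2)$.

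**Proof of Theorem 3.1.** The first assertion is Lemma A.1.

*Part (a).* For $0\le u<w\le N$, put
$$d(u,w)=\sum_{u<t\le w}d_t,\qquad V(u,w)=E\{d(u,w)\mid\mathcal G_u\}.$$

*Step 1: the covariance of a block.* Let $z\in\mathbb R^N$ be $\mathcal F_u$-measurable. Condition on $\mathcal F_u$ and on the whole order, which fixes $W=\{J_{u+1},\dots,J_w\}$. By (ii) and (iii),
$$\langle z,d(u,w)\rangle=\sum_{t=u+1}^{N+1}\sum_{i\in W}\frac{z_i}{\sigma_i}\{\pi_i(t)-\pi_i(t-1)\}$$
is a sum of martingale differences.

A coordinate that reaches 0 or 1 stays there, so each step changes at most $q+1$ coordinates. For $i\in W$, the expected squared increments of $\pi_i(t)$ sum to $\sigma_i^2$. By the Cauchy–Schwarz inequality, the conditional variance is at most $(q+1)\sum_{i\in W}z_i^2$.

By (i), each unread unit lies in $W$ with probability $(w-u)/(N-u)$ given $\mathcal F_u$. Hence $E\{d(u,w)\mid\mathcal F_u\}=0$ and
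$$E\{\langle z,d(u,w)\rangle^2\mid\mathcal F_u\}\le\lambda\|z\|^2,\qquad\lambda=(q+1)\frac{w-u}{N-u}.\tag{A.1}$$

*Step 2: conditioning on the pending units.* Given $\mathcal F_u$, the $\sigma$-field $\mathcal G_u$ adds only the final indicators of the pending units. These take at most $2^q$ values. Let $(\phi_l)$ be a conditionally orthonormal basis of their centred functions. It has at most $2^q-1$ elements, and
$$V(u,w)=\sum_lz^{(l)}\phi_l,\qquad z^{(l)}=E\{d(u,w)\phi_l\mid\mathcal F_u\}.$$
By (A.1),
$$\|z^{(l)}\|^2=E\{\langle z^{(l)},d(u,w)\rangle\phi_l\mid\mathcal F_u\}\le\sqrt\lambda\,\|z^{(l)}\|.$$
With $C_q=(q+1)(2^q-1)$, it follows that
$$E\|V(u,w)\|^2\le C_q\frac{w-u}{N-u}\le C_q\sum_{u<t\le w}\frac1{N-t+1}.$$
Thus, for any partition of $(0,N]$ into intervals $(u,w]$,
$$\sum E\|V(u,w)\|^2\le C_q(1+\log N).\tag{A.2}$$
In particular, $\sum_tE\|b_t\|^2\le C_q(1+\log N)$.

*Step 3: dyadic decomposition.* Let $s=\lceil\log_2N\rceil$. Put $d_t=0$ and $\mathcal G_t=\mathcal G_N$ for $N<t\le2^s$. Let $B_j$ be the sum of $V(u,w)$ over the dyadic intervals of length $2^j$. Then $B_0=B$ and $B_s=E\xi=0$.

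An interval $(u,w]$ of length $2^{j+1}$ with midpoint $v$ contributes
$$V(v,w)-E\{V(v,w)\mid\mathcal G_u\}$$
to $B_j-B_{j+1}$. This term is $\mathcal G_w$-measurable and centred given $\mathcal G_u$, so different intervals contribute orthogonal terms. By (A.2),
$$E\|B_j-B_{j+1}\|^2\le C_q(1+\log N).$$
Minkowski's inequality gives $E\|B\|^2\le s^2C_q(1+\log N)$, which proves (a).

*Part (b).* In this part, $\pi$ without a subscript is the usual constant and $\mathrm i=\sqrt{-1}$. Let $f_i$ be the function of period one that equals $\{1(x\ge1-\pi_i)-\pi_i\}/\sigma_i$ on $[0,1)$.

Fix $t$, and let $R$ be the set of the $m=N-t+1$ units unread at time $t-1$. For $i\in R$,
$$(b_t)_i=f_i(U_{t-1})/m,\qquad\xi_i=f_i(U_{t-1}+W_i),$$
where $W_i$ is the sum of $\pi_j$ over the members of $R$ that precede $i$.

The variable $U_{t-1}$ is uniform and independent of the order. With $s_{il}=\sin^2(\pi l\pi_i)$, Parseval's identity gives
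$$E(\langle b_t,\xi\rangle\mid R)=\frac1m\sum_{l\ne0}\sum_{i\in R}\frac{s_{il}\,\gamma_{il}}{\pi^2l^2\sigma_i^2},\qquad\gamma_{il}=E(e^{2\pi\mathrm ilW_i}\mid R).\tag{A.3}$$
Generate the order of $R$ by independent uniform arrival times and condition on the arrival time $x$ of unit $i$. This yields
$$\gamma_{il}=\int_0^1F(x)\,dx,\qquad F(x)=\prod_{j\in R\setminus\{i\}}(1-x+xe^{\mathrm i\vartheta_j}),\qquad\vartheta_j=2\pi l\pi_j .$$
The $j$th factor has squared modulus $1-4x(1-x)s_{jl}$.

*A bound for all frequencies.* With $S_l=\sum_{j\in R}s_{jl}$, we have $|F(x)|\le e^{1/2}\exp\{-2x(1-x)S_l\}$. Thus $|\gamma_{il}|\le4/S_l$ when $S_l>0$, and in all cases
$$\sum_{i\in R}s_{il}|\gamma_{il}|\le4.\tag{A.4}$$

*A bound for low frequencies.* Let $l_0=\lfloor1/(4\pi_{\max})\rfloor$ and $1\le l\le l_0$, so that $0<\vartheta_j\le\pi/2$. For $m\ge2$, the argument $\Phi$ of $F$ satisfies
$$\Phi'(x)=\sum_j\frac{\sin\vartheta_j}{1-4x(1-x)s_{jl}}.$$
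The positive function $|F|/\Phi'$ is symmetric about $1/2$ and decreases on $[0,1/2]$ from the value $1/\sum_j\sin\vartheta_j$. Integration by parts on each half of $[0,1]$ gives $|\gamma_{il}|\le4/\sum_j\sin\vartheta_j$. Since $\sin\vartheta_j\ge4l\pi_{\min}$,
$$|\gamma_{il}|\le2/(m|l|\pi_{\min}).\tag{A.5}$$
This bound is trivial for $m=1$, and it extends to negative $l$ by conjugation.

By C1, $\sigma_i^2\ge c^2n/N$. In (A.3), use (A.5) and $s_{il}\le\pi^2l^2\pi_{\max}^2$ for $|l|\le l_0$, and use (A.4) for $|l|>l_0$. The result is
$$E\langle b_t,\xi\rangle\le\frac{CN}{mn}\Big(\frac nN\sum_{l=1}^{l_0}\frac1l+\frac1{l_0+1}\Big)\le\frac Cm\log\frac{eN}n .$$
Sum over $m$ and apply the identity in Lemma A.1. $\square$

**Proof of Theorem 3.2.** We may take $\psi$ to be scalar. Fix $\kappa\ge1+D$, and put $\varepsilon=M_N/\sqrt n$ and $\zeta=\delta_N+\varepsilon\sqrt\kappa$. Set the learner equal to $\varphi_N$ on any training set where it is undefined. Let
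$$\omega_{ik}=\begin{cases}1/K,&i\in T_k,\\ 1/\pi_i-1+1/K,&i\in\mathcal S\setminus T_k,\\0,&i\notin\mathcal S.\end{cases}$$
By (2.1), $I_i(\hat\psi_i-\psi_i)/\pi_i=\sum_k\omega_{ik}h_{ik}$.

Under $Q$, condition on $T_k$ and the seed. The $h_{ik}$ are then fixed, and the $\omega_{ik}$ are independent across $i$. A unit outside $T_k$ is sampled with conditional probability $(\pi_i/K)/(1-\pi_i+\pi_i/K)$. Hence every $\omega_{ik}$ has conditional mean $1/K$. It lies in $[0,1/\pi_i]$, so its variance is at most $1/\pi_i$.

Apply Lemma A.2 with $b=CM_N/n$ and $V=C(nN)^{-1}\sum_ih_{ik}^2$. Together with C3, this gives, under $P$,
$$\frac{\sqrt n}N\sum_i(\omega_{ik}-1/K)h_{ik}=O_p(\zeta\sqrt\kappa).\tag{A.6}$$
Summing over $k$ and using C4 proves (3.1).

For later use, the same argument applied to $h_{ik}^2$ gives
$$N^{-1}\sum_i\omega_{ik}h_{ik}^2=O_p(\delta_N^2+\delta_N\varepsilon\sqrt\kappa+\varepsilon^2\kappa).$$
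Since $\omega_{ik}\le CN/n$, we conclude that
$$\frac n{N^2}\sum_{\mathcal S}\frac{(\hat\psi_i-\psi_i)^2}{\pi_i^2}=O_p(\zeta^2).\tag{A.7}$$
$\square$

**Proof of Theorem 3.3.** The matrices $\Omega$ are bounded, so by passing to subsequences we may assume that they converge. Fix $a\in\mathbb R^r$ and put
$$z_i=\frac{\sqrt n\,a^\top\psi_i}{N\pi_i},\qquad\hat z_i=\frac{\sqrt n\,a^\top\hat\psi_i}{N\pi_i},\qquad g_i=\pi_iw_i .$$
Then $|z_i|+|\hat z_i|\le C\varepsilon$, $\sum_i\pi_iz_i^2=O(1)$ and $\sum_i\pi_iz_i=0$. By (A.6), (A.7) and the Cauchy–Schwarz inequality,
$$\sqrt n\,a^\top\hat U=\sum_{\mathcal S}g_iz_i+O_p(\zeta)\Big[\sqrt\kappa+\Big\{\sum_{\mathcal S}(g_i-1)^2\Big\}^{1/2}\Big]+o_p(1).\tag{A.8}$$

*Weights (S).* Take $\kappa=1+D$, so that $\zeta\sqrt\kappa\to0$ and $\varepsilon\kappa\to0$. Put
$$\beta_i=p_i/\pi_i-1,\qquad\Lambda=\sum_i\pi_i\min(\beta_i^2,|\beta_i|).$$
The chain rule and the Hellinger lower bound for relative entropy give
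$$D\ge\sum_iE(\sqrt{p_i}-\sqrt{\pi_i})^2\ge E\Lambda/6.$$
Moreover, $E\sum_{\mathcal S}(g_i-1)^2=E\sum_ip_i(g_i-1)^2\le2E\Lambda$. The remainder in (A.8) therefore vanishes.

Next,
$$\sum_{\mathcal S}g_iz_i-\sum_i\pi_iz_i=\sum_ig_iz_i(I_i-p_i)+\sum_{|\beta_i|>1/2}\pi_i\beta_iz_i .$$
The last sum is bounded in absolute value by $C\varepsilon\Lambda=o_p(1)$. The first sum on the right is a martingale with increments bounded by $C\varepsilon$.

In both cases of the definition of $w_i$, we have $|g_i^2p_i(1-p_i)-\sigma_i^2|\le2\pi_i|\beta_i|$. The sum of the conditional variances therefore differs from $\sum_i\sigma_i^2z_i^2=a^\top\Omega a$ by at most
$$2\sum_i\pi_i|\beta_i|z_i^2\le C(\varepsilon\sqrt\Lambda+\varepsilon^2\Lambda)=o_p(1).$$
The martingale central limit theorem applies.

Here $\sqrt n\,a^\top v_i=\sqrt{1-\pi_i}\,\hat z_i$. Lemma A.2 gives
$$\sum_{\mathcal S}(1-\pi_i)z_i^2=a^\top\Omega a+O_p(\varepsilon\sqrt\kappa+\varepsilon^2\kappa).$$
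Together with (A.7), this proves
$$n\sum_{\mathcal S}(a^\top v_i)^2=a^\top\Omega a+o_p(1),\qquad\sqrt n\max_{\mathcal S}|a^\top v_i|=o_p(1).\tag{A.9}$$

*Weights (R).* Take $\kappa=1+\operatorname{tr}A$. Then $1+D\le\kappa\le L$ for $n\ge3$. The construction gives $\Pi\le A^\circ\log n$, and hence
$$\operatorname{tr}\Pi\le L,\qquad\Pi_{ii}\le\pi_i\log n/L^2,\qquad\sum_{i\text{ heavy}}\pi_i\le L^3.$$
For any deterministic $x\in\mathbb R^N$,
$$\langle x,\xi\rangle=\sum_t\langle x,d_t-b_t\rangle+\langle x,B\rangle.\tag{A.10}$$
The first term is a martingale with variance at most $\sum_tE\langle x,d_t\rangle^2=\|x\|^2$. The second has mean square at most $x^\top Ax$. Hence
$$E\langle x,\xi\rangle^2\le2\kappa\|x\|^2.\tag{A.11}$$

*Step 1: normality of the residual term.* Let $u_i=\sigma_iz_i$ and $e=u-\Pi u$. Then $\|u\|=O(1)$ and $\|e\|^2=a^\top\Omega a$. Since $(\Pi u)_i^2\le\Pi_{ii}\|u\|^2$,
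$$\max_ie_i^2/\sigma_i^2\le\tau:=C(\varepsilon^2+\log n/L^2),\qquad\kappa\tau\to0.$$
We have $\xi_i^2=1+(1-2\pi_i)\xi_i/\sigma_i$ and $I_i/\pi_i=1+\sigma_i\xi_i/\pi_i$. Thus (A.11) gives
$$\sum_ie_i^2\xi_i^2=\|e\|^2+o_p(1),\qquad\sum_{\mathcal S}e_i^2/\pi_i=\|e\|^2+o_p(1),\tag{A.12}$$
each error having mean square $O(\kappa\tau)$.

Let $e^\circ$ be $e$ with its heavy coordinates set to zero. On heavy units $e_i=u_i$, so
$$E|\langle e-e^\circ,\xi\rangle|\le C\varepsilon L^3\to0,\qquad\|e-e^\circ\|^2\le C\varepsilon^2L^3\to0.$$
Because $\Pi e^\circ=0$,
$$e^{\circ\top}Ae^\circ=E\langle e^\circ,B\rangle^2+E\sum_t\langle e^\circ,b_t\rangle^2+\|\Pi_0e^\circ\|^2\le\frac{\|e^\circ\|^2}{\log n}\to0.\tag{A.13}$$

Apply (A.10) to $e^\circ$. The term involving $B$ vanishes by (A.13). The martingale increments are bounded by $2\sqrt\tau$. By (A.12) and (A.13), their squares sum to $\|e\|^2+o_p(1)$. Therefore $\langle e,\xi\rangle$ is asymptotically normal with variance $a^\top\Omega a$.

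*Step 2: the regression remainder.* Put $u_i^*=I_iu_i/\pi_i$, so that $u_i^*-u_i=(1-\pi_i)z_i\xi_i$. Direct substitution gives
$$\sum_{\mathcal S}g_iz_i-\sum_i\pi_iz_i=\langle e,\xi\rangle-\langle\Pi(u^*-u),\Pi\xi\rangle .$$
Applying (A.11) along an orthonormal basis of the range of $\Pi$ yields
$$\|\Pi\xi\|=O_p(L),\qquad\|\Pi(u^*-u)\|=O_p(\varepsilon L).$$
The last inner product is thus $O_p(\varepsilon L^2)=o_p(1)$.

Let $G=\sum_{\mathcal S}\Pi_{ii}/\pi_i$, which is $O_p(L)$. Every vector $x$, random or not, satisfies
$$\sum_{\mathcal S}(\Pi x)_i^2/\pi_i\le G\|\Pi x\|^2.\tag{A.14}$$
In particular, $\sum_{\mathcal S}(g_i-1)^2=O_p(L^3)$. The remainder in (A.8) vanishes because $\zeta L^{3/2}\to0$. This proves asymptotic normality of $\sqrt n\,a^\top\hat U$.

*Step 3: the variance.* Put $\hat u_i^*=I_i\sigma_i\hat z_i/\pi_i$. For $i\in\mathcal S$,
$$\sqrt n\,a^\top v_i-e_i/\sqrt{\pi_i}=\pi_i^{-1/2}\big[\sigma_i(\hat z_i-z_i)-\{\Pi(\hat u^*-u)\}_i\big].$$
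Column $i$ of $\Pi$ has norm $\Pi_{ii}^{1/2}$, so
$$\|\Pi(\hat u^*-u^*)\|^2\le G\sum_{\mathcal S}(\hat z_i-z_i)^2.$$
By (A.7) and (A.14), the squares of the differences $\sqrt n\,a^\top v_i-e_i/\sqrt{\pi_i}$ sum to $O_p(\zeta^2L^2+\varepsilon^2L^3)=o_p(1)$. With (A.12) and $\tau\to0$, this proves (A.9).

Finally, (A.13) gives
$$\|e^\circ\|^2=\langle e^\circ,u\rangle\le\|e^\circ\|\,\|u-\Pi_0u\|+o(1),$$
which implies (3.2).

*The GEL statistic.* Write $\eta=\sqrt n\lambda$. By (A.9) and Taylor's theorem, the bracket in (2.2) equals
$$-\sqrt n\,\lambda^\top\hat U-\tfrac12\lambda^\top\Omega\lambda+o_p(1),$$
uniformly on bounded sets of $\lambda$. The bracket is concave, and the maximizer of this quadratic is $O_p(1)$. Hence
$$\ell(\theta_N)=n\hat U^\top\Omega^{-1}\hat U+o_p(1).$$
The Cramér–Wold device completes the proof. $\square$

**Proof of Corollary 3.2.** In the preceding proofs, C4 and $\sum_i\psi_i=0$ serve only to centre $\hat U$. Without C4, condition C3 still gives $N^{-1}\sum_ih_{ik}=o_p(1)$. At $\theta_N$ plus each coordinate vector, we therefore have
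$$\hat U=N^{-1}\sum_i\psi_i+o_p(1),\qquad n\sum_{\mathcal S}\|v_i\|^2=O_p(1),\qquad\sqrt n\max_{\mathcal S}\|v_i\|=o_p(1).$$
Both $\hat U$ and $v_i$ are affine in $\theta$. The last two bounds thus hold uniformly on $\Theta$, and
$$\hat U(\theta)=\hat U(\theta_N)+\{\Gamma+o_p(1)\}(\theta-\theta_N).$$

Taking $\eta=-\sqrt n\,\hat U/\|\hat U\|$ in (2.2) gives $\ell(\theta)\ge2\sqrt n\|\hat U(\theta)\|-O_p(1)$ uniformly on $\Theta$. Since $\ell(\hat\theta)\le\ell(\theta_N)=O_p(1)$, it follows that $\hat\theta-\theta_N=O_p(n^{-1/2})$.

Uniformly on neighbourhoods of that size, $n\sum_{\mathcal S}v_i^{\otimes2}=\Omega+o_p(1)$. Hence
$$\ell(\theta)=n\big\|\Omega^{-1/2}\{\hat U(\theta_N)+\Gamma(\theta-\theta_N)\}\big\|^2+o_p(1).$$
Minimizing this quadratic gives both conclusions. $\square$

**Proof of Proposition 3.1.** (a) Form $m$ disjoint pairs. Select each pair as a whole, and each remaining unit, independently with probability $1/2$. Then $D=m\log2$.

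Give the members of each pair the signs $s_i=1$ and $s_i=-1$, and give all other units $s_i=0$. Let $\varphi$ be a vector that is constant within pairs, with $\varphi_N=0$. For bounded responses $Y_i$, take $\psi=Y_i-\theta+s_i\varphi_i$. Its census mean does not depend on $\varphi$, so C4 holds exactly.

Put $\lambda=(m/\sqrt n)^{-3/4}$. On each pair, let the learner return $\lambda$ times the sum of the signs of the pair's members in the training set. Then C3 holds with $\delta_N^2=m\lambda^2/n=o(n^{-1/2})$.

A sampled pair split between two folds contributes $-2\lambda$ to $\sum_{\mathcal S}(\hat\psi_i-\psi_i)/\pi_i$. Every other pair contributes zero. The number of contributing pairs is binomial with parameters $m$ and $(1-1/K)/2$. The left side of (3.1) therefore has order $(m/\sqrt n)^{1/4}\to\infty$.

(b) Select one group of $m$ units as a whole, and each remaining unit, independently with probability $1/2$. Then $D=(m-1)\log2$.

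Compare the population of zeros with the population that equals one exactly on this group. Their means differ by $m/N$. Their data coincide whenever the group is missed, which has probability $1/2$. With probability at least $1/2-2\alpha$, the interval therefore contains both means. $\square$
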